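# Minimax-Optimal Federated Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one decision policy can be learned from bandit feedback data held by heterogeneous clients. Carranza and Athey (2023) bounded the global regret by the entropy integral of the policy class times a skewness-adjusted root-$n$ rate, plus an asymptotic remainder. They left its optimality open. We determine the minimax regret up to universal constants, for every policy class and target mixture, in terms of the clients' sample sizes, overlap, nuisance errors and distribution shifts. The skewness rate is optimal for large, unrelated clients and can otherwise be improved by unbounded factors. The upper bound comes from winsorizing doubly robust scores at a level shared by all clients. It holds in finite samples, without bounded rewards, uniform overlap or growing local samples. We also adapt to an unknown level of heterogeneity, at an iterated-logarithmic cost that is necessary.

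## 1. Introduction

Offline policy learning turns logged decisions and rewards into a rule for future decisions. The logs often belong to several institutions, which serve different populations and assign actions differently. Some of them may matter greatly to the planner and yet hold little data.

For clients with target weights $\lambda_c$ and sample sizes $n_c$, the main theorem of Carranza and Athey (2023) states that the doubly robust value maximizer has global regret at most

$$
C\Big(\kappa(\Pi)+\sqrt{\log(C/\delta)}\Big)\sqrt{V\mathfrak s/n}+o_p\big(\sqrt{\mathfrak s/n}\big),\qquad \frac{\mathfrak s}{n}=\sum_c\frac{\lambda_c^2}{n_c}, \tag{1}
$$

with probability $1-\delta$. Here $\kappa(\Pi)$ is the entropy integral, $V$ is a worst-case second moment of the scores, and $\mathfrak s$ is the skewness. The theorem assumes bounded rewards, uniform overlap, and a fixed set of clients whose samples all grow.

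In this work, we replace (1) by a finite-sample bound under weaker assumptions (Theorem 5.4). We prove a matching lower bound for each individual policy class, with no logarithmic gap (Theorem 5.6). The estimator has to change: on some instances with $d$ actions, the maximizer behind (1) has constant regret while ours has regret $O(1/d)$ (Proposition 7.1). Finally, we give a procedure that keeps the worst-case rate but, when the clients happen to be identical, depends on the skewness only through $\log\log\mathfrak s$ (Theorem 6.1).

## 2. Related Work

**Offline Policy Learning.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) gave upper and lower bounds for two actions in terms of the VC dimension. Zhou et al. (2023) proved the single-source version of (1). The multi-action lower bounds of Zhan et al. (2021) and Jin et al. (2022) use the Natarajan dimension. That dimension does not determine the rate: it equals one for the $d$ constant policies, while $\kappa^2\asymp\log d$. Jin et al. (2022) and Gabbianelli et al. (2023) need coverage only of the comparator when propensities are known, a guarantee that ours does not subsume. Su et al. (2020) and Liu et al. (2026) study weight clipping for a single source.

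**Federated Learning.** Skewness was introduced by Mohri et al. (2019). Carranza and Athey (2025) extend (1) to sets of mixtures, retaining its data assumptions and remainder. Trading distribution shift against variance by reweighting appears in Ben-David et al. (2010) and Mansour et al. (2021). Hanneke and Kpotufe (2022) establish limits on adaptation across sources.

**Techniques.** Winsorized means were analyzed by Lugosi and Mendelson (2021) and, uniformly over function classes, by Oliveira and Resende (2023). The mixed $\ell_1$–$\ell_2$ form of our rate recalls Montgomery-Smith (1990). The new ingredients are Theorem 5.2, which reduces the entropy integral to one scale, and Lemma C.2, a maximal inequality with no factor of $\log d$ or $\log n$. Other borrowed ideas are credited where they are used.

## 3. Preliminaries

### 3.1 Setting

There is a context space $\mathcal X$, a set $\mathcal A$ of $d\ge2$ actions, and a finite set $\mathcal C$ of clients. Client $c$ has a distribution $\mathcal D_c$ over a context $X$ and potential rewards $(Y(a))_{a\in\mathcal A}$. The class $\Pi$ contains at least two policies $\pi:\mathcal X\to\mathcal A$. Suprema over $\Pi$ are assumed measurable, as they are for countable classes. The letter $C$ and the relation $\asymp$ involve only universal constants.

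### 3.2 Objective

For a probability vector $\alpha$ on $\mathcal C$, put

$$
Q_c(\pi)=\mathbb E_{\mathcal D_c}Y(\pi(X)),\qquad Q_\alpha=\sum_c\alpha_cQ_c .
$$

The server fixes a target $\lambda$ and seeks small *global regret*

$$
R_\lambda(\pi)=\sup_{\pi'\in\Pi}Q_\lambda(\pi')-Q_\lambda(\pi).
$$

Local regret is the case in which $\lambda$ is a point mass. We write $\|f\|_\Pi=\sup_{\pi\in\Pi}|f(\pi)|$.

### 3.3 Data-Generating Processes

Client $c$ holds $n_c\ge1$ records $(X_i^c,A_i^c,Y_i^c)$. Each arises by drawing from $\mathcal D_c$, choosing an action from a logging policy $e_c(\cdot\mid X)$, and observing that action's reward. All $n=\sum_cn_c$ records are independent.

### 3.4 Data Assumptions

**Assumption 3.1 (Unconfoundedness).** At each client, the potential rewards are integrable and conditionally independent of the action given the context.

## 4. Approach

### 4.1 Nuisance Parameters

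Let $\mu_c(x,a)=\mathbb E_{\mathcal D_c}[Y(a)\mid X=x]$. Each client has estimates $\hat\mu_c$ of $\mu_c$ and $\hat w_c$ of $1/e_c$. They are fitted on separate data, such as a held-out half of the sample, and we condition on them throughout.

With $\|f\|_c^2=\mathbb E_{\mathcal D_c}\max_af(X,a)^2$, the *nuisance error* is

$$
\varepsilon_c=\|\hat\mu_c-\mu_c\|_c\,\|e_c\hat w_c-1\|_c .
$$

This is at most the product of root mean squared errors used by Carranza and Athey (2023). We impose no rate on it.

### 4.2 Policy Value Estimator

The augmented inverse propensity weighted scores, assumed integrable, are

$$
\hat\Gamma_i^c(a)=\hat\mu_c(X_i^c,a)+\big(Y_i^c-\hat\mu_c(X_i^c,a)\big)\hat w_c(X_i^c,a)\mathbf 1\{A_i^c=a\}.
$$

Given training weights $\alpha$, set $\xi_i^c=\alpha_c\hat\Gamma_i^c/n_c$. Let $[z]_\tau$ be the projection of $z$ onto $[-\tau,\tau]$. For a budget $T$ specified in (2), define

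$$
\hat\tau=\min\Big\{\tau\ge0:\ \max_{\pi\in\Pi}\#\big\{(c,i):|\xi_i^c(\pi(X_i^c))|>\tau\big\}\le30T\Big\},
$$

$$
\hat Q_\alpha(\pi)=\sum_{c}\sum_{i=1}^{n_c}\big[\xi_i^c(\pi(X_i^c))\big]_{\hat\tau}.
$$

Clipping takes place after weighting, so it acts first on small clients with large weights.

### 4.3 Optimization Objective

The learned policy $\hat\pi_\alpha$ maximizes $\hat Q_\alpha$ over $\Pi$. It therefore satisfies $R_\lambda(\hat\pi_\alpha)\le2\|\hat Q_\alpha-Q_\lambda\|_\Pi$.

## 5. Regret Bounds

The results of this section are proved in Appendices B–D.

### 5.1 Complexity and Skewness

**Definition 5.1 (Entropy integral).** For a finitely supported probability measure $\nu$, consider covers of $\Pi$ by closed $\epsilon$-balls in the distance $\nu(\pi\ne\pi')$, with centers in $\Pi$. Let $N(\epsilon)$ be the supremum over $\nu$ of the least size of such a cover. Put

$$
\kappa(\Pi)=\int_0^1\sqrt{\log N(\epsilon^2)}\,d\epsilon,\qquad D=\log_2N(1/64).
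$$

Using only empirical measures, or allowing arbitrary centers, changes $\kappa$ by at most a factor of two. We have $D\ge1$, and we assume $D<\infty$. Let $G(s)$ be the largest number of action patterns that $\Pi$ produces on $s$ contexts, with $G(0)=1$.

**Theorem 5.2 (One Scale Suffices).** *Let $k=\lceil11D\rceil$. Then:*

*(a) $G(s)\le2^{5D+s/2}$ for all $s$;*

*(b) $G(s)\le(2es/k)^k$ for $s\ge k$;*

*(c) $\log N(\epsilon)\le24D\log(8e/\epsilon)$ for $0<\epsilon\le1$.*

*Consequently $\kappa(\Pi)^2\asymp D$, uniformly in the number of actions.*

For $\delta\in(0,1)$ we take

$$
T=D+\log(10/\delta)\asymp\kappa(\Pi)^2+\log(1/\delta). \tag{2}
$$

For a vector $Z$ computed from one record of client $c$, write $\langle Z\rangle_c=\mathbb E\max_a\mathbb E[Z(a)\mid X]$. Let $M_c=\langle|\hat\Gamma^c|\rangle_c$ and $V_c=\langle(\hat\Gamma^c)^2\rangle_c$. The latter may be infinite.

**Definition 5.3 (Truncated skewness).** With $\psi(z)=\min\{|z|,z^2\}$, call $\tau>0$ *admissible* if $\sum_cn_c\langle\psi(\xi^c/\tau)\rangle_c\le T$. Define

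$$
\mathfrak t(\alpha)=T\inf\{\tau:\tau\text{ is admissible}\}.
$$

For any $S\subseteq\mathcal C$, use $\psi(z)\le z^2$ on $S$ and $\psi(z)\le|z|$ elsewhere. Making each part at most $T/2$ gives

$$
\mathfrak t(\alpha)\le2\sum_{c\notin S}\alpha_cM_c+\sqrt{2T\sum_{c\in S}\alpha_c^2V_c/n_c}. \tag{3}
$$

### 5.2 Global Regret Bound

**Theorem 5.4 (Global Regret Bound).** *Under Assumption 3.1, for each $\alpha$, with probability at least $1-\delta$,*

$$
\|\hat Q_\alpha-Q_\alpha\|_\Pi\le C\,\mathfrak t(\alpha)+\sum_c\alpha_c\varepsilon_c .
$$

*In particular, with probability at least $1-\delta$,*

$$
R_\lambda(\hat\pi_\lambda)\le C\min_{S\subseteq\mathcal C}\Bigg\{\sum_{c\notin S}\lambda_cM_c+\Big(\kappa(\Pi)+\sqrt{\log\tfrac1\delta}\Big)\sqrt{\sum_{c\in S}\frac{\lambda_c^2V_c}{n_c}}\Bigg\}+2\sum_c\lambda_c\varepsilon_c .
$$

The choice $S=\mathcal C$ gives the rate in (1), with each client charged its own variance. Under the assumptions behind (1), the last sum is $o_p(\sqrt{\mathfrak s/n})$. Other choices of $S$ charge a poorly sampled client only $\lambda_cM_c$, however complex the class is. The estimator does not need to know $S$, $M_c$ or $V_c$.

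Winsorizing costs nothing in the asymptotic regime of (1). If the scores are bounded by $U$, it changes the objective by at most

$$
30TU\max_c\frac{\lambda_c}{n_c}\le\frac{30TU}{\sqrt{\min_cn_c}}\sqrt{\frac{\mathfrak s}{n}}.
$$

The variance $V_c$ maximizes over actions inside the expectation. The variance $V$ in (1) maximizes over $\Pi$ outside it and can be smaller. The next result gives the finite-sample price of using the smaller quantity.

**Proposition 5.5.** *Under Assumption 3.1, let $0<\sigma\le\bar\sigma<\infty$ satisfy*

$$
\sup_{\pi\in\Pi}\sum_c\frac{\lambda_c^2}{n_c}\mathbb E\,\hat\Gamma^c(\pi(X))^2\le\sigma^2,\qquad\sum_c\frac{\lambda_c^2V_c}{n_c}\le\bar\sigma^2 .
$$

*Put $T'=D\log(e\bar\sigma^2/\sigma^2)+\log(32/\delta)$. Clipping at $\sigma/\sqrt{T'}$ instead of $\hat\tau$ gives regret at most $C\sigma\sqrt{T'}+2\sum_c\lambda_c\varepsilon_c$ with probability at least $1-\delta$.*

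Proposition 7.2 shows that the logarithm cannot be removed in general.

### 5.3 Minimax Regret

Fix $\eta_c\in(0,1/(3d)]$ and $r_c,h_c\in[0,1]$. Let $\mathcal P(\eta,r,h)$ consist of all distributions, logging policies and nuisance estimates that satisfy Assumption 3.1 and the following conditions at every client.

1. *Boundedness and overlap:* $|Y(a)|\le1$, $|\hat\mu_c|\le1$, $e_c\ge\eta_c$ and $0\le\hat w_c\le1/\eta_c$.
2. *Nuisance error:* $\|e_c\hat w_c-1\|_c\le1$ and $\varepsilon_c\le r_c$.
3. *Distribution shift:* $\mathrm{TV}(\mathcal D_c,\mathcal D_0)\le h_c$ for some common unknown $\mathcal D_0$.

When $h\equiv1$, the clients are unrelated, as in (1).

A *rule* maps the data, the nuisance estimates and the model parameters to a policy. It may be randomized and may return a policy outside $\Pi$. Let $\mathfrak M_\delta$ be the infimum of the numbers $u$ for which some rule has $\mathbb P(R_\lambda\le u)\ge1-\delta$ throughout $\mathcal P(\eta,r,h)$. Define

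$$
\mathcal E(\alpha)=\sum_c\alpha_cr_c+\sqrt{T\sum_c\frac{\alpha_c^2}{\eta_cn_c}},\qquad
\rho=\min\Big\{1,\ \min_\alpha\Big[\sum_ch_c|\alpha_c-\lambda_c|+\mathcal E(\alpha)\Big]\Big\},
$$

where $\alpha$ ranges over probability vectors.

**Theorem 5.6 (Minimax Regret).** *Let $\delta\le1/8$. Suppose that either $r\equiv0$, or $\mathcal X=\mathcal X'\times[0,1]$ and the policies in $\Pi$ ignore the last coordinate. Then, for every $\Pi$, $\lambda$, $(n_c)$, $\eta$ and $h$,*

$$
\mathfrak M_\delta\asymp\rho .
$$

*The policy $\hat\pi_\alpha$ with the minimizing $\alpha$ attains this rate.*

The extra coordinate is an observed confounder and is needed only for the lower bound. Some such condition is unavoidable, since on a small finite context space a rule could re-estimate the nuisances itself.

**Corollary 5.7 (Unrelated Clients).** *If also $h\equiv1$, then*

$$
\mathfrak M_\delta\asymp\sum_c\lambda_cr_c+\min_{S\subseteq\mathcal C}\Bigg\{\sum_{c\notin S}\lambda_c+\Big(\kappa(\Pi)+\sqrt{\log\tfrac1\delta}\Big)\sqrt{\sum_{c\in S}\frac{\lambda_c^2}{\eta_cn_c}}\Bigg\},
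$$

*and $\hat\pi_\lambda$ attains this rate without knowing $\eta$ or $r$.*

This settles the optimality question of Carranza and Athey (2023). If $\eta_cn_c\ge T$ at every client, then $S=\mathcal C$ is optimal up to a constant. The product of the entropy integral and the skewness rate is then necessary for every class. Otherwise the minimum can be much smaller.

The corollary also shows that nuisance errors do not average out across clients. The condition $r_c=o(n_c^{-1/2})$ therefore stops being sufficient for a root-$n$ rate when the number of clients grows.

### 5.4 Local Regret Bound

Take $\lambda$ to be the point mass at a client $c_0$, with $h_{c_0}=0$. Theorem 5.6 shows that the minimax local regret has order

$$
\min\Bigg\{1,\ \min_\alpha\Bigg[\sum_c\alpha_c(h_c+r_c)+\sqrt{T\sum_c\frac{\alpha_c^2}{\eta_cn_c}}\Bigg]\Bigg\}.
$$

Thus a convex program gives rate-optimal training weights for a target client.

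## 6. Algorithm

Once the server has announced $\hat\tau$, the objective is a sum of local cost-sensitive classification objectives, as in Carranza and Athey (2023). The count that defines $\hat\tau$ is an objective of the same kind with zero–one scores. Bisection therefore finds $\hat\tau$ with $O(\log(nd))$ maximizations. Like (1), our guarantees presume that these maximizations can be carried out.

The optimal weights in Theorem 5.6 depend on the distribution shift. The following use of the method of Lepski (1990) needs only $\eta$ and $r$. Let $C_1$ be the universal constant in (6), in Appendix D.1.

**Algorithm 1 (Adaptive Reweighting).**

1. For each $j\ge0$ for which it is feasible, let $\alpha^j$ minimize $\|\alpha-\lambda\|_1$ subject to $\mathcal E(\alpha)\le2^{-j}\mathcal E(\lambda)$.
2. Let $\hat Q_j$ be the estimator with weights $\alpha^j$ and budget $T_j=T+2\log(j+1)$. Put $u_j=C_1\sqrt{T_j/T}\,2^{-j}\mathcal E(\lambda)$.
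3. Take the largest $j$ such that $\|\hat Q_j-\hat Q_i\|_\Pi\le4u_i$ for all $i<j$. Return a maximizer $\hat\pi$ of $\hat Q_j$.

**Theorem 6.1 (Adaptive Regret Bound).** *For an instance in $\mathcal P(\eta,r,1)$, let $H=\max_c\|Q_c-Q_\lambda\|_\Pi$. With probability at least $1-2\delta$,*

$$
R_\lambda(\hat\pi)\le C\min_\alpha\big\{H\|\alpha-\lambda\|_1+\ell(\alpha)\mathcal E(\alpha)\big\},\qquad
\ell(\alpha)^2=1+\frac1T\log\Big(1+\log_2^+\frac{\mathcal E(\lambda)}{\mathcal E(\alpha)}\Big).
$$

If all $h_c$ equal $h$, then $H\le4h$. Algorithm 1 is thus minimax for every such $h$, up to the factor $\ell$, and $\ell(\lambda)=1$. For identical clients with a common $\eta$ and $r\equiv0$, the choice $\alpha_c=n_c/n$ gives

$$
R_\lambda(\hat\pi)\le C\sqrt{\frac{T+\log\log(e\mathfrak s)}{\eta n}},
$$

whereas (1) has order $\sqrt{T\mathfrak s/(\eta n)}$ when $V\asymp1/\eta$.

**Proposition 6.2 (Cost of Adaptation).** *Let $\Pi$ be the two policies on a single context with two actions. Let $\eta\equiv1/6$, $r\equiv0$ and $\delta=1/8$. There are choices of $\lambda$ and $(n_c)$ with arbitrarily large $\mathfrak s$ for which the following holds. Every rule that is not given $h$ has, for some constant profile $h$ and some instance in $\mathcal P(\eta,0,h)$, regret at least $C^{-1}\rho\sqrt{\log\log\mathfrak s}$ with probability at least $1/3$.*

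Both results are proved in Appendix E.

## 7. Examples

Two explicit instances compare our bounds with (1). The proofs are in Appendix F.

**Proposition 7.1.** *For all $d\ge4$ and $m\ge1$, there is a two-client instance with rewards in $[-1,1]$, uniform logging, exact nuisances and $n_1,n_2\ge m$ on which:*

- *the unclipped maximizer has expected regret at least $1/30$;*
- *$\kappa(\Pi)\sqrt{V\mathfrak s/n}\asymp\sqrt{(\log d)/d}$;*
- *$\hat\pi_\lambda$, run with $\delta=1/d$, has expected regret at most $C/d$.*

So the remainder in (1) can dominate its leading term, and the leading term can itself be far from optimal.

**Proposition 7.2.** *For all $m\ge2$ and $n\ge m\log m$, there are a class with $\kappa(\Pi)\le C$ and single-client instances with $\varepsilon_1=0$, $\sigma^2=2/(mn)$ and $\bar\sigma^2=2/n$ for which the following holds. Every rule with values in $\Pi$ has, on one of these instances, regret at least $C^{-1}\sigma\sqrt{\log m}$ with probability at least $1/4$.*

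## 8. Conclusion

We determined the minimax regret of federated offline policy learning up to universal constants. The entropy integral is the right complexity measure for every policy class, while skewness must be truncated for small clients and traded against distribution shift for similar ones. We have not optimized constants, and we do not address privacy, communication cost or the convergence of federated optimization.

## Appendix A. Auxiliary Results

We use four standard facts about independent summands. Below, $\omega_i$ denotes independent uniform signs.

- **Bernstein.** If the $Z_i$ are centered, $|Z_i|\le b$ and $\sum_i\mathbb EZ_i^2\le v$, then $\mathbb P(|\sum_iZ_i|>\sqrt{2vy}+by)\le2e^{-y}$.
- **Chernoff.** If $Z_i\in[0,1]$ and $\sum_i\mathbb EZ_i\le m$, then $\mathbb P(\sum_iZ_i>3m)\le e^{-m}$.
- **Hoeffding.** For constants $z_i$ and $y>0$, $\mathbb P(\sum_i\omega_iz_i\ge y)\le\exp(-y^2/(2\sum_iz_i^2))$.
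- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7). For processes $Z_i$ and $y>0$ with $y^2\ge8\sup_\pi\sum_i\operatorname{Var}Z_i(\pi)$,
$$\mathbb P\Big(\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_\Pi>y\Big)\le4\,\mathbb P\Big(\Big\|\sum_i\omega_iZ_i\Big\|_\Pi>y/4\Big).$$

Let $\mathrm J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$. For a random sign with mean $b\in[0,1/2]$ against a uniform sign,

$$
\mathrm J=\tfrac b2\log\tfrac{1+b}{1-b}\le2b^2. \tag{4}
$$

**Lemma A.1 (Fano-type bound).** *Let $E_1,\dots,E_K$ be disjoint events, $K\ge2$, with $P_v(E_v)\ge1-\delta\ge3/4$ for each $v$. Then $\max_v\mathrm J(P_v,P_0)\ge\frac18\log(K/\delta)$ for every $P_0$.*

*Proof.* Choose $v$ with $q=P_0(E_v)\le1/K$, and let $p=P_v(E_v)$. By data processing,

$$
\mathrm J(P_v,P_0)\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\ge\frac14\log\frac{3K}{8\delta}.
$$

The claim follows because $K/\delta\ge8$. ∎

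## Appendix B. Complexity Measures

We prove Theorem 5.2 in four steps.

**Step 1: $\log_2G(s)\le4D+18s$.** We pigeonhole the branching profile of a tree, a device used by Bourgain (2010), and turn that profile into a measure on contexts.

Let $\mathcal F$ be the set of patterns on $x_1,\dots,x_s$, and let $\Lambda=\log_2|\mathcal F|$. We may assume $\Lambda>s$. Draw $F$ uniformly from $\mathcal F$, and for $f\in\mathcal F$ put

$$
p_i(f)=\mathbb P(F_i=f_i\mid F_{<i}=f_{<i}),\qquad b_i(f)=\lfloor-\log_2p_i(f)\rfloor .
$$

Since $\prod_ip_i(f)=2^{-\Lambda}$, the sum $|b(f)|=\sum_ib_i(f)$ lies in $[\Lambda-s,\Lambda]$. The number of nonnegative integer vectors with $|b|\le\Lambda$ is at most

$$
\sum_{b\in\mathbb Z_{\ge0}^s}2^{(\Lambda-|b|)/4}=2^{\Lambda/4}(1-2^{-1/4})^{-s}\le2^{\Lambda/4+3s}.
$$

Fix $b$ with $\mathbb P(b(F)=b)\ge2^{-\Lambda/4-3s}$, and let $\nu$ give mass $b_i/|b|$ to $x_i$.

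Take a $\frac12$-cover for $\nu$ with at most $2^D$ centers. Every pattern agrees with some center $g$ on a set $I$ with $\sum_{i\in I}b_i\ge(\Lambda-s)/2$. For such a pair $(g,I)$, let

$$
W=\prod_{i\in I}\frac{\mathbf 1\{F_i=g_i\}}{p_i(F)} .
$$

The $i$th factor has conditional mean at most one given $F_{<i}$, so $\mathbb EW\le1$. On the event $\{b(F)=b,\ F_I=g_I\}$ we have $W\ge2^{(\Lambda-s)/2}$. Markov's inequality and a union bound over $(g,I)$ yield

$$
2^{-\Lambda/4-3s}\le2^{D+s-(\Lambda-s)/2},
$$

which rearranges to the claim.

**Step 2: part (a).** Cover the patterns on $s$ contexts at radius $1/64$ under the uniform measure, and let $q=\lfloor s/64\rfloor$. A pattern is determined by its center, a set of $q$ positions containing all its disagreements with the center, and its restriction to those positions. By Step 1,

$$
G(s)\le2^D\binom sqG(q)\le2^D(64e)^{s/64}\,2^{4D+18s/64}\le2^{5D+s/2}.
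$$

**Step 3: part (b).** Part (a) gives $G(j)<2^j$ for $j\ge k$. In other words, the exponential dimension of Brukhim et al. (2022) is below $k$. We use the standard-monomial form of the down-set argument (Alon, 1983; Anstee et al., 2002).

Identify the actions with distinct reals, so that $\mathcal F\subset\mathbb R^s$. List the monomials in graded lexicographic order. Call a monomial *standard* if, as a function on $\mathcal F$, it is not a linear combination of earlier ones. The standard monomials form a basis of the functions on $\mathcal F$. Divisors of standard monomials are standard, because the order respects multiplication.

By linear independence, at most $G(j)$ standard monomials involve only a given set of $j$ variables. A standard monomial with exactly $j$ variables has at least $2^j$ divisors, so $j<k$. Therefore

$$
|\mathcal F|\le\binom skG(k)\le(2es/k)^k .
$$

**Step 4: part (c).** We use the extraction argument of Dudley (1978). Take a maximal set of $m$ policies at pairwise $\nu$-distance greater than $\epsilon$. It is an $\epsilon$-cover.

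Draw $s=k+\lfloor2\log m/\epsilon\rfloor$ contexts from $\nu$. The probability that some pair agrees on all of them is at most $\binom m2e^{-\epsilon s}<1$. Hence $m\le G(s)$. With $y=(\log m)/k$, part (b) gives

$$
e^y\le2e(1+2y/\epsilon)\le(8e/\epsilon)e^{y/2}.
$$

Thus $\log m\le2k\log(8e/\epsilon)$, and $k\le12D$ proves (c).

Integrating (c) gives $\kappa\le C\sqrt D$. Monotonicity of $N$ gives $\kappa\ge\frac18\sqrt{D\log2}$. ∎

## Appendix C. Bounding Global Regret

### C.1 Proof Sketch

Chaining with Bernstein's inequality alone pays for the range of the scores at every level, which costs logarithms. Following Ossiander (1987), we instead remove scores of size about $2^{-j}$ from the chain at level $j$. That method normally controls the removed terms through brackets, which are unavailable here. We control them by counting patterns with Theorem 5.2.

In the next two lemmas, $x_1,\dots,x_n$ are fixed. We abbreviate $g_i(\pi(x_i))$ to $g_i(\pi)$ and put $\operatorname{Dis}(\pi,\pi')=\{i:\pi(x_i)\ne\pi'(x_i)\}$.

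### C.2 Counting Large Scores

**Lemma C.1.** *Let $g_i\in\{0,1\}^{\mathcal A}$ be independent random vectors. Suppose $\mathbb Eg_i(a)\le m\nu_i$ for all $i$ and $a$, where $\nu$ is a probability vector.*

*(a) For every integer $s\ge10D$, $\ \mathbb P\big(\sup_\pi\sum_ig_i(\pi)>s+6m\big)\le e^{-s}$.*

*(b) For $0<\epsilon\le1$, let*

$$
Z_\epsilon=\sup\Big\{\sum_{i\in\operatorname{Dis}(\pi,\pi')}g_i(\pi):\ \pi,\pi'\in\Pi,\ \nu(\operatorname{Dis}(\pi,\pi'))\le\epsilon\Big\}.
$$

*There is a universal $C_0$ such that $\mathbb P(Z_\epsilon>s+220\epsilon m)\le e^{-s}$ for every integer $s\ge C_0D\log(e/\epsilon)$.*

*Proof.* (a) Let $Z$ be the supremum. A set of $Z$ indices contains at least $(Z-s)_+^s$ ordered $s$-tuples of distinct indices. Hence

$$
(Z-s)_+^s\le\sum_{i_1,\dots,i_s\text{ distinct}}\ \sum_{(a_1,\dots,a_s)}\ \prod_{l=1}^sg_{i_l}(a_l),
$$

where the inner sum runs over the patterns of $\Pi$ on $x_{i_1},\dots,x_{i_s}$. By independence, the right side has mean at most $G(s)m^s\le(2m)^s$. Markov's inequality proves (a).

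(b) Call a disagreement set *small* if its $\nu$-mass is at most $\epsilon$. Let $\mathcal T$ be the set of $s$-tuples contained in some small set. The same argument gives

$$
\mathbb E(Z_\epsilon-s)_+^s\le G(s)\,m^s\,\nu^{\otimes s}(\mathcal T).
$$

We bound the last factor with a large ghost sample, as in Komlós et al. (1992). Draw $s+s'$ independent indices from $\nu$, where $s'=\lceil s/\epsilon\rceil\le2s/\epsilon$. If the first $s$ lie in a small set, then with conditional probability at least $1/2$, that set contains at most $4s$ of the others.

Disagreement sets cut out at most $G(s+s')^2$ subsets of the draws. Under a random reordering, a given subset of at most $5s$ draws contains the first $s$ with probability at most $(5s/(s+s'))^s\le(5\epsilon)^s$. Thus

$$
\nu^{\otimes s}(\mathcal T)\le2G(s+s')^2(5\epsilon)^s .
$$

For large enough $C_0$, Theorem 5.2(b) gives $G(s)\le G(s+s')\le(6es/(k\epsilon))^k\le2^s$. Therefore $\mathbb E(Z_\epsilon-s)_+^s\le(80\epsilon m)^s$, and Markov's inequality proves (b). ∎

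### C.3 A Maximal Inequality

**Lemma C.2.** *Let $\zeta_i\in[-1,1]^{\mathcal A}$ be independent, with $\zeta_i$ and $-\zeta_i$ equal in law. Suppose $0<\epsilon\le1$, $t\ge D\log(e/\epsilon)$, and*

$$
\sum_i\max_a\mathbb E\zeta_i(a)^2\le t/\epsilon,\qquad\sup_\pi\sum_i\mathbb E\zeta_i(\pi)^2\le t .
$$

*Then $\sup_\pi|\sum_i\zeta_i(\pi)|\le Ct$ with probability at least $1-e^{-t}$.*

*Proof.* Choose a probability vector $\nu$ with $\max_a\mathbb E\zeta_i(a)^2\le(t/\epsilon)\nu_i$. For $j\ge0$, let $\pi_j$ be the center nearest to $\pi$ in a minimal $\epsilon4^{-j}$-cover for $\nu$. By Theorem 5.2(c), that cover has at most $e^{C(j+1)t}$ centers.

Define, coordinatewise,

$$
\zeta_i^{[j]}=\zeta_i\mathbf 1\{|\zeta_i|\le2^{-j}\},\qquad\zeta_i^{(j)}=\zeta_i^{[j]}-\zeta_i^{[j+1]} .
$$

Telescoping gives the absolutely convergent expansion

$$
\zeta_i(\pi)=\zeta_i(\pi_0)+\sum_{j\ge1}\big(\zeta_i^{[j]}(\pi_j)-\zeta_i^{[j]}(\pi_{j-1})\big)+\sum_{j\ge0}\big(\zeta_i^{(j)}(\pi)-\zeta_i^{(j)}(\pi_j)\big).
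$$

*The first series.* Its $j$th terms are centered by symmetry and bounded by $2^{1-j}$. They vanish outside $\operatorname{Dis}(\pi_j,\pi_{j-1})$, whose mass is at most $5\epsilon4^{-j}$. Their variances therefore sum to at most $20t4^{-j}$.

Apply Bernstein's inequality and a union bound over pairs of centers. Except with probability $e^{-(j+3)t}$, the sum over $i$ has absolute value at most $C(j+1)2^{-j}t$ for all $\pi$. The same conclusion with $j=0$ holds for $\sum_i\zeta_i(\pi_0)$, by the second hypothesis.

*The second series.* Let $g_i(a)=\mathbf 1\{\zeta_i^{(j)}(a)\ne0\}$, so that $\mathbb Eg_i(a)\le4^{j+1}(t/\epsilon)\nu_i$. Apply Lemma C.1(b) at radius $\epsilon4^{-j}$ with $s=\lceil C(j+1)t\rceil$. Except with probability $e^{-(j+3)t}$, for all $\pi$,

$$
\sum_i\big|\zeta_i^{(j)}(\pi)-\zeta_i^{(j)}(\pi_j)\big|\le2^{1-j}Z_{\epsilon4^{-j}}\le2^{1-j}(s+880t).
$$

These bounds sum over $j$ to at most $Ct$. Since $t\ge1$, the failure probabilities sum to at most $e^{-t}$. ∎

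### C.4 Proof of Theorem 5.4

Index all records by $i=1,\dots,n$, write $\xi_i(\pi)=\xi_i(\pi(X_i))$, and fix an admissible $\tau$. Put

$$
\zeta_i=[\xi_i/\tau]_1,\qquad v_i=\max_a\mathbb E[\zeta_i(a)^2\mid X_i]\in[0,1].
$$

Since $[z]_1^2\le\psi(z)$, we have $\sum_i\mathbb Ev_i\le T$. By Chernoff's bound, the event $\Omega=\{\sum_iv_i\le3T\}$ has probability at least $1-e^{-T}$. It depends only on the contexts.

*Bias.* Unconfoundedness gives

$$
\mathbb E[\hat\Gamma^c(a)\mid X]-\mu_c(X,a)=\big((e_c\hat w_c-1)(\mu_c-\hat\mu_c)\big)(X,a).
$$

Using Cauchy–Schwarz and $|z-[z]_1|\le\psi(z)$, we get

$$
\Big\|\tau\sum_i\mathbb E\zeta_i-Q_\alpha\Big\|_\Pi\le\tau T+\sum_c\alpha_c\varepsilon_c .
$$

*Fluctuation.* Condition on contexts in $\Omega$, and apply Lemma C.2 to $\omega_i\zeta_i$ with $\epsilon=1$ and $t=3T$. Unconditionally, $\|\sum_i\omega_i\zeta_i\|_\Pi\le CT$ except with probability $2e^{-T}$. For each $\pi$, the variances of the $\zeta_i(\pi)$ sum to at most $T$, so symmetrization applies. Except with probability $8e^{-T}$,

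$$
\Big\|\sum_i[\xi_i]_\tau-Q_\alpha\Big\|_\Pi\le C\tau T+\sum_c\alpha_c\varepsilon_c . \tag{5}
$$

*The data-driven level.* Again condition on contexts in $\Omega$. Apply Lemma C.1(a) to $g_i(a)=\mathbf 1\{|\xi_i(a)|>\tau\}$ with $m=3T$ and $s=\lceil10T\rceil$. Except with total probability $2e^{-T}$, no policy has more than $29T$ scores exceeding $\tau$ in magnitude. Then $\hat\tau\le\tau$.

On this event, for each policy, clipping at $\hat\tau$ and at $\tau$ differ in at most $30T$ terms. Each such term changes by at most $\tau$. Hence (5) holds for $\hat Q_\alpha$ with a larger constant, except with probability $10e^{-T}\le\delta$.

The estimator does not depend on $\tau$, so we may let $\tau$ decrease to its infimum. The regret bound then follows from (2) and (3). ∎

### C.5 Proof of Proposition 5.5

Keep the notation above, with $\alpha=\lambda$, $\tau=\sigma/\sqrt{T'}$ and $\epsilon=\sigma^2/\bar\sigma^2$. The clipping bias is at most $\sigma^2/\tau=\tau T'$. By Chernoff's bound, $\sum_iv_i\le3T'/\epsilon$ except with probability $e^{-T'}$.

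Let $U(\pi)=\sum_i\mathbb E[\zeta_i(\pi)^2\mid X_i]$, so that $\mathbb EU(\pi)\le T'$. We claim that, for a universal $K\ge30$,

$$
\mathbb P(\|U\|_\Pi>KT')\le6e^{-T'}.
$$

Let primes on $U$ and $v_i$ refer to an independent copy of the contexts. By Markov's inequality, the probability above is at most twice the probability that some $\pi$ has $U(\pi)>KT'$ and $U'(\pi)\le2T'$.

Except with probability $2e^{-T'}$, we have $\sum_i(v_i+v_i')\le6T'/\epsilon$. Condition on unordered pairs of contexts satisfying this bound. Take an $\epsilon$-cover for the measure with masses proportional to $v_i$ and $v_i'$. It has at most $e^{CT'}$ centers.

The center nearest to such a $\pi$ has $U>(K-6)T'$ and $U'\le8T'$, and hence $U-U'\ge(U+U')/2$. Swapping the contexts within pairs at random leaves $U+U'$ fixed. The squared differences within pairs sum to at most $U+U'$. By Hoeffding's inequality, each center satisfies these conditions with probability at most $e^{-(K-6)T'/8}$. A union bound proves the claim for large $K$.

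Now apply Lemma C.2 conditionally with $t=KT'$, and symmetrize as before. The fluctuation is at most $C\tau T'=C\sigma\sqrt{T'}$, except with probability $32e^{-T'}\le\delta$. ∎

## Appendix D. Bounding Minimax Regret

### D.1 Upper Bound in Theorem 5.6

In $\mathcal P(\eta,r,h)$ we have $|\hat\Gamma^c(a)|\le1+2\hat w_c\mathbf 1\{A=a\}$ and $\mathbb E\max_ae_c\hat w_c\le2$. Hence $M_c\le5$ and $V_c\le18/\eta_c$. By Theorem 5.4 and (3), with probability at least $1-\delta$,

$$
\|\hat Q_\alpha-Q_\alpha\|_\Pi\le C_1\mathcal E(\alpha). \tag{6}
$$

Let $Q_0$ be the value under $\mathcal D_0$. Then $Q_\alpha-Q_\lambda=\sum_c(\alpha_c-\lambda_c)(Q_c-Q_0)$ has norm at most $2\sum_ch_c|\alpha_c-\lambda_c|$. Regret never exceeds $2$, so $\mathfrak M_\delta\le C\rho$.

### D.2 Lower Bound in Theorem 5.6

We choose signal sizes by duality, in the spirit of Donoho (1994). We then hide part of each signal with random signs. The latter device goes back to Robins and Ritov (1997); see also Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

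**Signal sizes.** The bracket in the definition of $\rho$ equals the maximum of

$$
\sum_cg_c(\lambda_c-\alpha_c)+\sum_c\alpha_c(r_c+z_c)
$$

over $|g_c|\le h_c$ and $z_c\ge0$ with $\sum_c\eta_cn_cz_c^2\le T$. By the minimax theorem, some such $(g,z)$ satisfies

$$
\sum_c\lambda_cg_c+\theta_0\ge\rho,\qquad\text{where }\theta_0=\min_c(r_c+z_c-g_c).
$$

Put $\theta_c=\theta_0+g_c\le r_c+z_c$ and $b=\sum_c\lambda_c\theta_c^+\ge\rho$. All the numbers $\theta_c^+$, including $\theta_0^+$, are within $2$ of one another, so none exceeds $b+2$. The rescaled values $\vartheta_c=\theta_c^+/(16(b+2))$ therefore lie in $[0,1/16]$ and satisfy

$$
|\vartheta_c-\vartheta_0|\le h_c,\qquad\vartheta_c\le\frac{r_c+z_c}{16},\qquad\bar\vartheta:=\sum_c\lambda_c\vartheta_c\ge\frac\rho{48}.
$$

Let $s_c=\min\{\vartheta_c,r_c/16\}$. Then $0\le\vartheta_c-s_c\le z_c/16$.

**Instances.** A maximal separated set is a cover. So there are a finitely supported $\nu$ and $K=2^D$ policies $\pi_1,\dots,\pi_K$ at pairwise $\nu$-distance greater than $1/64$.

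Every client draws contexts $(x,u)$, with $x\sim\nu$ and $u$ independently uniform on $L$ points. Fix an action $a_0$, an index $v\le K$, and signs $(\omega_u)$. Given the context, the potential rewards are independent signs. For $a\ne a_0$, set

$$
e_c(a\mid x,u)=2\eta_c(1+2s_c\omega_u),\qquad\mu_c((x,u),a)=\mathbf 1\{a=\pi_v(x)\}(\vartheta_c-\omega_u/2).
$$

Action $a_0$ receives the remaining probability and has mean reward $\vartheta_c/2$.

Let $\bar e_c$ be the logging policy with $\omega=0$. Give the rule $\hat\mu_c=0$ and $\hat w_c=1/\bar e_c$, which reveal nothing about $(v,\omega)$. If $r\equiv0$, we instead omit $u$ and set $\omega=0$ throughout.

These instances belong to the model:

- The propensities of the actions $a\ne a_0$ lie in $[\eta_c,3\eta_c]$. Since $\eta_c\le1/(3d)$, we also have $e_c(a_0\mid\cdot)\ge\eta_c$ and $\bar e_c(a_0)\ge1/3$.
- We have $|\mu_c|\le1$ and $|e_c\hat w_c-1|\le4s_c\le r_c$.
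- Defining $\mathcal D_0$ with $\vartheta_0$ gives $\mathrm{TV}(\mathcal D_c,\mathcal D_0)\le\frac34|\vartheta_c-\vartheta_0|\le h_c$.

**Information.** Draw the signs independently and uniformly. For $a\ne a_0$,

$$
\mathbb E_\omega e_c=2\eta_c,\qquad\mathbb E_\omega[e_c\mu_c]=2\eta_c\mathbf 1\{a=\pi_v(x)\}(\vartheta_c-s_c).
$$

Let $P_v$ be the product law with logging policies $\bar e_c$, mean rewards $\mathbf 1\{a=\pi_v(x)\}(\vartheta_c-s_c)$ for $a\ne a_0$, and mean $\vartheta_c/2$ at $a_0$. The mixture law of the data coincides with $P_v$ on the event that all observed values of $u$ are distinct. The two laws are thus within $n^2/L$ in total variation.

Define $P_0$ like $P_v$, but with mean zero at every $a\ne a_0$. By (4),

$$
\mathrm J(P_v,P_0)\le4\sum_c\eta_cn_c(\vartheta_c-s_c)^2\le T/64 . \tag{7}
$$

**Regret.** Let $\bar Q^v$ be the global value of instance $v$ with $\omega$ replaced by zero. For any policy $\pi$,

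$$
\bar Q^v(\pi_v)-\bar Q^v(\pi)\ge\tfrac12\bar\vartheta\;\mathbb P_{x,u}\big(\pi(x,u)\ne\pi_v(x)\big).
$$

The true value differs from $\bar Q^v(\pi)$ by $-\frac1{2L}\sum_u\omega_up_u(\pi)$, where $p_u(\pi)=\nu\{x:\pi(x,u)=\pi_v(x)\ne a_0\}$.

Given the data and the rule's randomness, the signs at unobserved values of $u$ remain independent and uniform. For both $\pi_v$ and the output $\hat\pi$, this difference therefore has second moment at most $(n^2+L)/(4L^2)$.

Suppose a rule has regret at most $\bar\vartheta/512$ with probability $1-\delta$ on every instance. For large enough $L$, the events

$$
E_v=\big\{\mathbb P_{x,u}(\hat\pi(x,u)\ne\pi_v(x))\le1/128\big\}
$$

then satisfy $P_v(E_v)\ge1-2\delta$. They are disjoint. Since $\delta\le1/8$, Lemma A.1 gives

$$
\max_v\mathrm J(P_v,P_0)\ge\frac18\log\frac{2^D}{2\delta}\ge\frac T{32},
$$

contradicting (7). Hence $\mathfrak M_\delta\ge\bar\vartheta/512\ge\rho/C$. ∎

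### D.3 Proof of Corollary 5.7

Let $\rho'$ be the stated rate with $\sqrt T$ in place of $\kappa+\sqrt{\log(1/\delta)}$. By Theorem 5.4 and the moment bounds in D.1, $\hat\pi_\lambda$ attains $C\rho'$. It remains to show $\rho'\le3\rho$.

Taking $S=\emptyset$ gives $\rho'\le2$. For any $\alpha$, take $S=\{c:\alpha_c\ge\lambda_c/2\}$. Then

$$
\sum_{c\notin S}\lambda_c\le2\|\alpha-\lambda\|_1,\qquad\sum_c\lambda_cr_c\le\sum_c\alpha_cr_c+\|\alpha-\lambda\|_1 .
$$

Thus $\rho'\le3\|\alpha-\lambda\|_1+2\mathcal E(\alpha)$. ∎

## Appendix E. Adapting to Heterogeneity

### E.1 Proof of Theorem 6.1

Only finitely many indices are feasible, since $\min_\alpha\mathcal E(\alpha)>0$. Apply (6) at confidence levels $\delta/(j+1)^2$. With probability at least $1-2\delta$, we have $\|\hat Q_j-Q_{\alpha^j}\|_\Pi\le u_j$ for all $j$. Also $u_j/2\le u_{j+1}\le u_j$.

Put $b_j=H\|\alpha^j-\lambda\|_1$. This sequence starts at zero, is nondecreasing, and bounds $\|Q_{\alpha^j}-Q_\lambda\|_\Pi$. Let $j^*$ be the last index with $b_j\le u_j$.

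For $i\le j^*$ we have $\|\hat Q_i-Q_\lambda\|_\Pi\le2u_i$, so $j^*$ passes the test in Algorithm 1. The selected estimator is therefore within $4u_{j^*}$ of $\hat Q_{j^*}$, and the regret is at most $12u_{j^*}$.

Given $\alpha$, let $j\ge0$ be the least integer with $\mathcal E(\alpha)>2^{-j-1}\mathcal E(\lambda)$. Then $j\le\log_2^+(\mathcal E(\lambda)/\mathcal E(\alpha))$.

- If $j\le j^*$, then $u_{j^*}\le u_j\le C\ell(\alpha)\mathcal E(\alpha)$.
- If $j>j^*$, then $\alpha$ is feasible at index $j^*+1$, so $H\|\alpha-\lambda\|_1\ge b_{j^*+1}>u_{j^*}/2$.

Either case gives the bound. ∎

### E.2 Proof of Proposition 6.2

For a large integer $J$, take clients $c=1,\dots,J$ with $n_c=J^{4c}$ and $\lambda_c=J^c/Z$. The normalizer satisfies $J^J\le Z\le2J^J$. Then $J^{2J-2}/4\le\mathfrak s\le2J^{4J}$, so $\log\log\mathfrak s\asymp\log J$.

Put $\gamma=\frac12\sqrt{\log J}$. Use uniform logging, $\hat\mu=0$ and $\hat w=2$. Action $a_1$ always pays zero, and action $a_2$ pays a random sign.

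Under the null, that sign has mean $-\gamma J^{-2J}$ at every client, so $h=0$. Putting all training weight on client $J$ gives $\rho\le CJ^{-2J}$. Choosing $a_2$ thus costs at least $\gamma\rho/C$.

Under alternative $j<J$, raise the mean at client $j$ by $h=\gamma J^{-2j}$. The global mean of $a_2$ is then at least $\gamma J^{-j}/(2Z)$. Form $\alpha$ by moving the weights of the clients $c<j$ to client $J$. This gives

$$
h\|\alpha-\lambda\|_1\le4\gamma J^{-j-1}/Z,\qquad\mathcal E(\alpha)\le CJ^{-j}/Z .
$$

Hence $\rho\le CJ^{-j}/Z$, and choosing $a_1$ costs at least $\gamma\rho/C$.

Under the null, the $J-1$ likelihood ratios are independent with mean one. Each has second moment at most $(1+\gamma^2/n_j)^{n_j}\le J^{1/4}$. The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $J^{1/4}/(J-1)$ from the null. This tends to zero, so for large $J$ every rule errs with probability at least $1/3$ on one of these instances. ∎

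## Appendix F. Proofs for the Examples

### F.1 Proof of Proposition 7.1

Let contexts be uniform on $m$ points, and let $\Pi$ contain all $d^m$ policies. Then $D\le m\log_2d$, and Theorem 5.2(a) gives $D\asymp m\log d$.

Client 1 has rewards $Y(a)=\mathbf 1\{a=a_1\}$ and $n_1\ge(T+m)d^2$. Client 2 has uniform sign rewards, $n_2=m$ and $\lambda_2=2/d$. Thus

$$
V_1=1,\qquad M_2=1,\qquad V=V_2=d,\qquad\mathfrak s/n\asymp1/(d^2m).
$$

This proves the second claim. Theorem 5.4 with $S=\{1\}$ proves the third, since regret is at most one here.

The unclipped objective separates over contexts. Fix $x$. With probability at least $e^{-1}\cdot\frac38$, client 2 has exactly one record at $x$, and that record has reward $+1$ and an action other than $a_1$. That action then has objective value $2/m$.

Independently, by Markov's inequality, client 1 contributes less than $2/m$ to $a_1$ with probability at least $1/2$. The maximizer therefore errs at $x$ with probability at least $3/(16e)$. Since $\lambda_1\ge1/2$, its expected regret is at least $3/(32e)>1/30$. ∎

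### F.2 Proof of Proposition 7.2

Take two uniformly logged actions and contexts uniform on $\{1,\dots,m\}$. Let $\pi_v$ choose $a_2$ only at $v$. Under any measure, the policies whose point has mass at most $\epsilon/2$ lie in one $\epsilon$-ball. Hence $N(\epsilon)\le1+2/\epsilon$ and $\kappa\le C$.

In instance $v$, let $Y(a_1)=0$, and let $Y(a_2)$ be a sign with mean $\theta\mathbf 1\{X=v\}$, where $\theta^2=m\log m/(9n)$. The estimates $\hat\mu=0$ and $\hat w=2$ give the stated $\varepsilon_1$, $\sigma$ and $\bar\sigma$.

By (4), each instance has $\mathrm J$-divergence at most $n\theta^2/m=(\log m)/9$ from the instance with $\theta=0$. By Lemma A.1, every rule misses $\pi_v$ with probability greater than $1/4$ for some $v$. A miss costs $\theta/m\asymp\sigma\sqrt{\log m}$. ∎
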